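# When Does Stale CSI Reduce AoI? Linear Precoding in Noise-Free MIMO Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completely stale channel state information at the transmitter (delayed CSIT) is known to raise the throughput of a MIMO broadcast channel as soon as there are two users. We ask how many users it takes before it lowers the summed average *age of information* (AoI). We study linear precoding over a noise-free channel with i.i.d. continuous fading. There are $K$ users with $N$ antennas each, $M\ge N$ transmit antennas, and updates of $B=bN$ symbols. For two users and integer $b$, delayed CSIT does not help: the minimum is $4b-1$ for every $M$, and time sharing attains it. For three users with $M\ge 3N$ and $3\mid b$, it lowers the minimum from $\frac{15}{2}b-\frac32$ to exactly $7b-\frac32$. For $M\ge KN$ and $K!\mid b$, it helps if and only if $K\geq3$. Under the same conditions, the minimum AoI per user is $(\frac32H_K-1+o(1))b-\frac12$ as $K\to\infty$, where $H_K$ is the harmonic number.

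## I. Introduction

The age of information (AoI) at a receiver is the current time minus the generation time of the newest update it holds [1]. A low AoI requires updates that are both frequent and quick, so a gain in throughput need not be a gain in freshness.

For broadcast networks, AoI scheduling without coding is studied in [2], and coding over erasure channels with feedback in [3]–[5]. Reference [3] finds that coding does not help two users with independent symmetric erasures, within a class of stationary randomized policies for one-packet updates.

This work builds on the model of Feng and Yang [6], in which multi-symbol updates are linearly precoded over a noise-free MIMO broadcast channel. For $K\le M$ single-antenna users, they show that the minimum summed AoI is $\frac12K(3B-1)$. Feng, Gong and Zhang [7] recently expressed the optimum for all parameters as a minimum cycle mean of a finite graph. Both papers assume that the transmitter knows the current channel. Both use that knowledge to reduce precoding to the scheduling of raw symbols.

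Under fast fading, the transmitter learns each channel only after it has changed. Maddah-Ali and Tse [8] showed that this still yields $K/H_K$ degrees of freedom (DoF) for $K\le M$ single-antenna users, against one DoF without CSIT. Multi-antenna users are treated in [9], and rank inequalities for linear schemes are developed in [10]. Unequal decoding deadlines have been studied for Gaussian channels [11] and erasure channels [12]. None of [8]–[12] concerns AoI.

We ask at what number of users this DoF gain turns into an AoI gain in the model of [6]. The gain comes from mixing overheard equations about different updates, which makes one update wait for another. The usual AoI converse combines a throughput limit with a minimum delay [2], [3], and it cannot settle this tradeoff. It gives the leading terms $\frac72b$ for two users and $\frac{23}4b$ for three, whereas we show that the true values are $4b$ and $7b$.

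We make three contributions. All concern linear precoding, under the antenna and divisibility conditions of Section III.

First, we prove that delayed CSIT does not reduce the summed AoI of two users, although it can raise their throughput by a third.

Second, we find the exact optimum for three users. It is attained by a staggered scheme that delivers $\frac32N$ symbols per slot, fewer than the achievable $\frac{18}{11}N$. For many users, we determine the coefficient of $b$ in the optimal AoI per user up to an additive $o(1)$.

Finally, we develop a converse method that needs no reduction to scheduling. We derive linear inequalities on the whole sequence of delivery times following an arbitrary instant. A quadratic potential then turns them into an AoI bound. The method allows updates to overlap and overtake one another in any way.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $H_n=\sum_{j=1}^n1/j$, with $H_0=0$. Vectors and matrices are bold. The condition $j\mid b$ means that $b$ is an integer multiple of $j$.

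## II. Problem Formulation

A $(K,M,N,B)$ system has $K$ source–user pairs, $M$ transmit antennas and $N\le M$ antennas per user. Every source produces a new update in $\mathbb C^B$ when a slot begins. In slot $n$, user $k$ receives
$$\mathbf y_n^{(k)}=\mathbf H_n^{(k)}\mathbf x_n,\qquad \mathbf H_n^{(k)}\in\mathbb C^{N\times M}.$$
The channel entries have a density and are i.i.d. over antennas, users and slots. We use $\mathbb C$ in place of the finite field of [6], so that independent fading gives full rank almost surely.

The input $\mathbf x_n$ is a linear function of the updates generated so far. With *no CSIT*, its coefficients depend only on an independent random seed. With *delayed CSIT*, they may also depend on all channels of slots $1,\dots,n-1$. At the end of a slot, the users know the seed and all channels so far. An update is *delivered* once it is a linear function of the symbols its user has received.

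Let $\delta_n^{(k)}$ be the AoI of user $k$, in slots, at the end of slot $n$, with $\delta_0^{(k)}=0$. The objective is
$$\Delta=\sum_{k=1}^K\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{j=1}^n\delta_j^{(k)}.$$
Its infima under the two CSIT assumptions are denoted $\Delta_{\rm no}$ and $\Delta_{\rm del}$. Clearly $\Delta_{\rm del}\le\Delta_{\rm no}$.

In the proofs, time is continuous and measured in units of $b:=B/N$ slots, so slot $n$ is the interval $[(n-1)/b,\,n/b]$. An update $i$ has a user $k_i$, a generation time $g_i$ and, if delivered, a delivery time $d_i$. Both times are slot boundaries. Let $a_k(t)$ be the age of user $k$ in these units, and set
$$I(T)=\sum_{k=1}^K\int_0^Ta_k(t)\,dt .$$
The mean of $a_k$ over slot $n+1$ is $(\delta_n^{(k)}+\frac12)/b$. Hence Fatou's lemma gives
$$\liminf_{T\to\infty}\frac{I(T)}T\ge c\ \text{ a.s.}\quad\Longrightarrow\quad \Delta\ge cb-\frac K2. \tag{1}$$
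A periodic scheme with $I(T)/T\to c$ has $\Delta=cb-K/2$.

In the converses we assume that each user receives infinitely many updates, since otherwise $I(T)/T\to\infty$. As with the AoI patterns of [6], we sort the ages and write $a_{(k)}(t)$ for the $k$-th smallest.

## III. Main Results

All statements refer to the linear model of Section II.

**Theorem 1.** *In every $(2,M,N,B)$ system, $\Delta_{\rm del}\ge4b-1$. If $b$ is an integer, then $\Delta_{\rm del}=\Delta_{\rm no}=4b-1$.*

**Theorem 2.** *In every $(3,M,N,B)$ system, $\Delta_{\rm del}\ge7b-\frac32$. Equality holds if $M\ge3N$ and $3\mid b$.*

**Theorem 3.** *Consider a $(K,M,N,B)$ system.*

*(i) We have $\Delta_{\rm no}\ge\frac12K(K+2)b-\frac K2$, with equality if $b$ is an integer.*

*(ii) If $M\ge KN$ and $K!\mid b$, then $\Delta_{\rm del}\le K\left(\frac32H_K-1+\frac{H_K}K\right)b-\frac K2$.*

*(iii) We have $\Delta_{\rm del}\ge K\left(\frac32H_K-1-\epsilon_K\right)b-\frac K2$, where $\epsilon_K$ depends only on $K$ and is $O(\ln\ln K/\ln K)$ as $K\to\infty$.*

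**Corollary 1.** *Let $K\ge2$, $M\ge KN$ and $K!\mid b$. Then $\Delta_{\rm del}<\Delta_{\rm no}$ if and only if $K\ge3$.*

*Proof.* Theorem 1 covers $K=2$. The bound in (ii) is below the value in (i) when
$$H_K<\frac{K(K+4)}{3K+2}=\frac K3+\frac{10}9-\frac{20}{9(3K+2)}.$$
This holds at $K=3$. With each further user, the right side grows by more than $\frac13$ and the left side by less. ∎

**Remark 1.** Updates can be padded with zeros. Without the divisibility conditions, the upper bounds therefore hold up to an additive constant depending only on $K$. In particular, for two users and any $B$, delayed CSIT saves fewer than four slots.

Section IV gives the schemes. Sections V and VI prove the converses of Theorems 1 and 2, and Section VII proves Theorem 3(iii). The converse without CSIT is in the Appendix.

## IV. Achievable Schemes

If a user receives an update of age $L$ every $P$ time units, its average age is $L+P/2$.

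### A. Achievable Scheme for Theorem 1 and Theorem 3(i)

Serve the users cyclically. In each turn, send a new update over $N$ antennas for $b$ slots. This needs no CSIT and gives $L=1$ and $P=K$. Thus $I(T)/T\to K(K+2)/2$.

### B. Achievable Scheme for Theorem 2

We use the pairwise exchange of overheard equations from [8], arranged in an endless chain.

**Definition 1 (Staggered pairwise updating).** Divide time into frames of $2b/3$ slots. Assign frame $n$ to the user $k_n\in[3]$ with $k_n\equiv n\pmod 3$.

1. In the first half of frame $n$, send the update just generated for $k_n$, uncoded, over $3N$ antennas. Let $\mathbf v_n^{(k)}\in\mathbb C^{B/3}$ be what user $k$ receives, and set $\mathbf v_0^{(k)}=\mathbf 0$.
2. In the second half, send $\mathbf v_{n-1}^{(k_n)}+\mathbf v_n^{(k_{n-1})}$ over $N$ antennas.

Delayed CSIT suffices to form this sum, and every user recovers it almost surely. By subtracting its own observations, user $k_n$ obtains $\mathbf v_n^{(k_{n-1})}$ in frame $n$ and $\mathbf v_n^{(k_{n+1})}$ in frame $n+1$. It then holds all three vectors $\mathbf v_n^{(k)}$ and can invert the $3N\times3N$ channels.

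Hence $L=\frac43$ and $P=2$, so $I(T)/T\to3(\frac43+1)=7$.

### C. Achievable Scheme for Theorem 3(ii)

We reorder the transmissions of the scheme in [8] so that each source is sampled only when first needed.

**Definition 2 (Late-sampling updating).** A frame contains one session for each nonempty $S\subseteq[K]$. Sessions are ordered by increasing $\max S$, and then by increasing size. If $|S|=j$, session $S$ lasts
$$n_j=b\,\frac{(j-1)!\,(K-j)!}{K!}$$
slots and sends a vector $\mathbf u_S$, uncoded, over $(K-j+1)N$ antennas. Let $\mathbf v_S^{(k)}$ be what user $k$ receives in it.

- The vector $\mathbf u_{\{k\}}$ is the update of source $k$ generated when session $\{k\}$ begins.
- For $j\ge2$, the vector $\mathbf u_S$ lists the $j-1$ consecutive differences of the vectors $\mathbf v^{(k)}_{S\setminus\{k\}}$, $k\in S$.

The lengths match because $KNn_1=B$ and $(j-1)n_{j-1}=(K-j+1)n_j$.

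By the end of the frame, each $k\in S$ knows $\mathbf u_S$. To see this, use downward induction on $|S|$. For each $l\notin S$, user $k$ knows $\mathbf u_{S\cup\{l\}}$ and one of the vectors whose differences it lists. It therefore obtains $\mathbf v_S^{(l)}$. Together with $\mathbf v_S^{(k)}$, these $K-j$ vectors determine $\mathbf u_S$ almost surely.

The sessions from $\{K-m+1\}$ onward are exactly those containing one of the last $m$ users. Since $n_j/b=\int_0^1p^{j-1}(1-p)^{K-j}dp$, their total duration is
$$\int_0^1\frac{1-(1-p)^m}{p}\,dp=H_m .$$
So $P=H_K$, and the ages at delivery are $H_1,\dots,H_K$. Therefore
$$\frac{I(T)}T\to\sum_{m=1}^KH_m+\frac K2H_K=\Big(\frac32K+1\Big)H_K-K .$$

**Remark 2.** For $K=2$ this equals $4$, which ties with time sharing. For $K=3$ it equals $\frac{85}{12}>7$. The staggered scheme is therefore fresher, although its throughput is lower.

## V. Converse of Theorem 1

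### A. Counting Dimensions

View each symbol as a linear functional of the update symbols. Let $W_i$ be the span of the $B$ symbols of update $i$. Let $Y_S(t)$ be the span of the symbols received by the users in $S$ up to time $t$. For subspaces $U$ and $Z$, put
$$h(U\mid Z)=\frac{\dim(U+Z)-\dim Z}{B}.$$
This quantity obeys the chain rule, is nondecreasing in $U$, and is nonincreasing in $Z$. We use three further facts without comment.

- For slot boundaries $t\le t'$, we have $h(Y_k(t')\mid Y_k(t))\le t'-t$.
- The space $Y_S(t)$ lies in the span of the updates generated strictly before $t$.
- If $W_i\subseteq Y$ and $U$ is spanned by other updates, then $h(Y\mid U)=1+h(Y\mid U+W_i)$.

The delay of the CSIT enters only through the following conditional form of the rank ratio inequality of [10].

**Lemma 1.** *Almost surely, the following holds for all nonempty $S\subseteq S'\subseteq S''\subseteq[K]$, all slot boundaries $t\le t'$, and all finite sums $U$ of update spaces. With $Z=U+Y_{S''}(t)$,*
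$$\frac{h(Y_{S'}(t')\mid Z)}{|S'|}\le\frac{h(Y_S(t')\mid Z)}{|S|}.$$

*Proof.* There are countably many choices, so fix one. Consider a slot starting at $\theta\in[t,t')$. Let $\rho_S$ be the dimension of the span of its transmitted symbols modulo $Z+Y_S(\theta)$.

These spaces are determined before the channel of the slot is drawn. The slot therefore raises $\dim(Z+Y_S)$ by $\min\{|S|N,\rho_S\}$ almost surely, and likewise for $S'$. Since $\rho_{S'}\le\rho_S$,
$$\min\{N,\rho_{S'}/|S'|\}\le\min\{N,\rho_S/|S|\}.$$
Summing over the slots proves the claim. ∎

From now on we fix a sample path on which Lemma 1 holds. Times and sets may then depend on the entire path.

### B. A Constraint on Delivery Times

A *list* is a nondecreasing sequence $\tau=(\tau_1,\tau_2,\dots)$ whose gaps $q_n=\tau_{n+1}-\tau_n$ eventually equal $1$.

**Definition 3 (Delivery list).** Let $s\le T$ be slot boundaries. Take any $m\ge1$ distinct updates generated at or after $s$ and delivered by $T$. Label them $1,\dots,m$ so that their delivery times are $\tau_1\le\dots\le\tau_m$, and put $\tau_{m+j}=T+j$ for $j\ge1$. We call $\tau$ a *delivery list after $s$*.

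Fix such a list, with $K\ge2$. Let $U_0$ be the span of all updates generated before $s$, and let $U_n=U_0+W_1+\dots+W_n$. For $n<m$, choose a set $E_n$ of exactly two users containing $k_n$ and $k_{n+1}$, which may coincide. Define
$$r_n=h\big(Y_{k_n}(\tau_n)\mid U_n\big),\qquad 1\le n\le m,$$
$$r_n'=h\big(Y_{k_n}(\tau_n)+Y_{E_{n-1}}(\tau_{n-1})\mid U_n\big),\qquad 2\le n\le m.$$
Set $r_n=r_n'=0$ for $n>m$. Note that $r_n'\ge r_n\ge0$. The number $r_n$ measures what the user just served has overheard about the remaining updates.

**Lemma 2.** *We have*
$$\tau_1-s\ge1+r_1, \tag{2}$$
$$1+r_{n+1}'\le2r_n+q_n\qquad(n\ge1). \tag{3}$$

*Proof.* Since $Y_{k_1}(s)\subseteq U_0$, we have $1+r_1=h(Y_{k_1}(\tau_1)\mid U_0)\le\tau_1-s$.

For $n\ge m$, (3) follows from $q_n\ge1$. For $n<m$,
$$1+r_{n+1}'=h\big(Y_{k_{n+1}}(\tau_{n+1})+Y_{E_n}(\tau_n)\mid U_n\big)\le q_n+h\big(Y_{E_n}(\tau_n)\mid U_n\big). \tag{4}$$
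By Lemma 1 with $t=0$, the last term is at most $2r_n$. ∎

Put $u_n=\sum_{j\ge0}2^{-j-1}q_{n+j}$, so that $2u_n=q_n+u_{n+1}$. Iterating (3) gives $r_1\ge1-u_1$, and hence
$$\tau_1-s\ge2-u_1. \tag{5}$$

**Remark 3.** Inequality (5) says that $\sum_n2^{-n}(\tau_n-s)\ge2$. Sending one update at a time meets it with equality when $b$ is an integer. Weights $2^{-n}$ also arise in the hybrid-CSIT bounds of [10], where they multiply the DoF of different users.

### C. From Delivery Times to AoI

Let $\tau^{-m}$ be the list $\tau$ with its $m$-th entry deleted. Given functions $\ell_1,\dots,\ell_K$ and $V$ of the gaps of a list, define
$$C_k(\tau)=\int_{\tau_k}^{\tau_{k+1}}\big(t-\tau_1-\ell_k(\tau)\big)\,dt=q_k\Big(\sum_{j<k}q_j+\frac{q_k}2-\ell_k(\tau)\Big),$$
$$R_m(\tau)=\sum_{k=m}^KC_k(\tau)+V(\tau^{-m})-V(\tau).$$
The last sum is empty for $m>K$.

**Lemma 3.** *Let $K\in\{2,3\}$, and let $c_1,\dots,c_K$ be constants. Suppose that:*

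*(a) for every $s$, every delivery list after $s$ satisfies $\tau_1-s\ge c_k-\ell_k(\tau)$ for all $k\in[K]$;*

*(b) every list satisfies $V(\tau)\ge-(q_1+q_2)^2$, and $R_m(\tau)\ge0$ for all $m\ge1$.*

*Then $\liminf_{T\to\infty} I(T)/T\ge\sum_kc_k$.*

*Proof.* Fix a slot boundary $T$ after the third delivery. Number all updates delivered by $T$ from newest to oldest, so that $g_1\ge\dots\ge g_n$. Let $\tau^{(i)}$ be the delivery list after $g_i$ formed from updates $1,\dots,i$. Let $\tau^{(0)}=(T+1,T+2,\dots)$.

The list $\tau^{(i-1)}$ is obtained from $\tau^{(i)}$ by deleting one entry, say the $m$-th. So $\tau_k^{(i-1)}$ equals $\tau_k^{(i)}$ for $k<m$, and equals $\tau_{k+1}^{(i)}$ for $k\ge m$. Applying (b) and then (a) gives
$$V(\tau^{(i)})-V(\tau^{(i-1)})\le\sum_{k=1}^K\int_{\tau_k^{(i)}}^{\tau_k^{(i-1)}}(t-g_i-c_k)\,dt. \tag{6}$$

Let $\tilde a_{(k)}(t)$ be the $k$-th smallest age when deliveries after $T$ are ignored. If $t<\tau_k^{(i-1)}$, fewer than $k$ of the updates $1,\dots,i-1$ have been delivered by time $t$. Fewer than $k$ users then hold an update generated after $g_i$, so $\tilde a_{(k)}(t)\ge t-g_i$.

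Summing (6) over $i$ now yields
$$V(\tau^{(n)})-V(\tau^{(0)})\le\sum_{k=1}^K\int_{\tau_k^{(n)}}^{T+k}\big(\tilde a_{(k)}(t)-c_k\big)\,dt .$$
Neither $V(\tau^{(0)})$ nor the first three entries of $\tau^{(n)}$ depend on $T$. By (b), the left side is bounded below uniformly in $T$. Hence
$$T\sum_kc_k\le I(T)+K\sum_ka_k(T)+O(1).$$
Ages start at zero and grow at unit rate, so $a_k(T)^2\le2I(T)$. Thus $T\sum_kc_k\le I(T)+O(\sqrt{I(T)}+1)$, which proves the lemma. ∎

Potentials are a standard way to certify average costs, and [7] uses one for a finite-state example with current CSIT. Here the potential acts on delivery lists, which are built backward in generation time.

### D. The Potential for Two Users

By (5), condition (a) holds with $c_1=c_2=2$ and $\ell_1=\ell_2=u_1$. Then
$$C_1=-\tfrac12q_1u_2,\qquad C_2=\tfrac12q_2(q_1+q_2-u_2).$$
Choose
$$V=\tfrac18\big(3u_2^2+2q_1u_2-q_1^2\big),$$
which satisfies the lower bound in (b).

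Deleting the first entry replaces $(q_1,u_2)$ by $(q_2,u_3)$. Deleting the second replaces it by $(q_1+q_2,u_3)$. Substituting $u_3=2u_2-q_2$ gives
$$8R_1=(q_1+2q_2-3u_2)^2,\qquad 8R_2=(2q_2-3u_2)^2+2q_1u_2 .$$
Both are nonnegative.

Deleting a later entry preserves $q_1$ and cannot decrease $u_2=\sum_{j\ge1}2^{-j-1}(\tau_{2+j}-\tau_2)$. So $R_m\ge0$ for $m\ge3$ as well.

Lemma 3 and (1) give $\Delta_{\rm del}\ge4b-1$. With Section IV-A, this proves Theorem 1. ∎

## VI. Converse of Theorem 2

Inequality (3) allows overheard information to double at every step. For three users we also need that a third receiver adds at most half of what a pair already holds. We keep the notation of Section V-B and put
$$\sigma_n=\tfrac14(r_n+3r_n')\le r_n' .$$

**Lemma 4.** *For $K=3$ and $n\ge2$,*
$$4+4\sigma_{n+1}\le6r_n'+4q_n+q_{n-1}. \tag{7}$$

*Proof.* For $n\ge m$ this follows from $q_n\ge1$. Let $n<m$, and put
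$$\alpha=h\big(Y_{E_{n-1}}(\tau_{n-1})\mid U_n\big),\qquad Z=U_n+Y_{[3]}(\tau_{n-1}).$$
Lemma 1 gives $h(Z\mid U_n)\le\frac32\alpha$. Therefore
$$1+r_{n+1}=h\big(Y_{k_{n+1}}(\tau_{n+1})\mid U_n\big)\le\tfrac32\alpha+q_{n-1}+q_n. \tag{8}$$

Applying Lemma 1 between $\tau_{n-1}$ and $\tau_n$ gives
$$\begin{aligned}h\big(Y_{E_n}(\tau_n)\mid Z\big)&\le2h\big(Y_{k_n}(\tau_n)\mid Z\big)\\&\le2h\big(Y_{k_n}(\tau_n)\mid U_n+Y_{E_{n-1}}(\tau_{n-1})\big)=2(r_n'-\alpha).\end{aligned}$$
The last term of (4) is thus at most $\frac32\alpha+2(r_n'-\alpha)$. Hence
$$1+r_{n+1}'\le q_n+2r_n'-\tfrac12\alpha. \tag{9}$$
Adding (8) to three times (9) eliminates $\alpha$ and gives (7). ∎

Put $z_n=\frac38\sum_{j\ge0}(\frac58)^jq_{n+j}$, so that $8z_n=3q_n+5z_{n+1}$.

**Lemma 5.** *For $K=3$, every delivery list after $s$ satisfies*
$$\tau_1-s\ge\tfrac{13}6-\tfrac12q_1-\tfrac34z_2, \tag{10}$$
$$\tau_1-s\ge\tfrac{43}{18}-\tfrac7{12}q_1-z_2. \tag{11}$$

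*Proof.* Add (3) and (7), and use $r_{n+1}'\ge\sigma_{n+1}$. For $n\ge2$ this gives
$$\sigma_n\ge\tfrac58(1-q_n+\sigma_{n+1})-\tfrac18q_{n-1}.$$
Iterating from $n=3$ gives $\sigma_3\ge\frac53-\frac53z_3-\frac13z_2$. Equivalently,
$$1-q_2+\sigma_3\ge\tfrac83-3z_2 .$$
Inequalities (3) and (7) at $n=2$ now yield, respectively,
$$r_2'\ge r_2\ge\tfrac43-\tfrac32z_2,\qquad r_2'\ge\tfrac{16}9-2z_2-\tfrac16q_1 .$$
By (2) and (3), we have $\tau_1-s\ge\frac32-\frac12q_1+\frac12r_2'$. Substituting the two bounds on $r_2'$ proves (10) and (11). ∎

**Remark 4.** Both bounds are equalities at the steady-state values of the staggered scheme, namely $\tau_1-s=\frac43$ and $q_n\equiv\frac23$.

We now apply Lemma 3. For $k=1$ we use $\frac34\cdot(10)+\frac14\cdot(11)$, and for $k=2,3$ we use (11). This gives
$$c_1=\tfrac{20}9,\quad \ell_1=\tfrac{25}{48}q_1+\tfrac{13}{16}z_2,\qquad c_2=c_3=\tfrac{43}{18},\quad \ell_2=\ell_3=\tfrac7{12}q_1+z_2 .$$
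Then $c_1+c_2+c_3=7$, and
$$\begin{aligned}
384\,C_1&=-q_1(8q_1+117q_2+195z_3),\\
384\,C_2&=q_2(160q_1+48q_2-240z_3),\\
384\,C_3&=q_3(160q_1+240q_2+192q_3-240z_3).
\end{aligned}$$
Choose $V=Q(q_1,q_2,z_3)/384$, where
$$Q(x,y,z)=342z^2+173xz+268yz-72x^2-37xy-50y^2 .$$
Clearly $V\ge-(q_1+q_2)^2$.

Deleting the first, second or third entry replaces the arguments of $Q$ by, respectively,
$$(q_2,q_3,z_4),\qquad(q_1+q_2,q_3,z_4),\qquad(q_1,q_2+q_3,z_4).$$
Define the sum of squares
$$F(x,y)=\Big(8x+5y+\frac{11q_3-115z_4}8\Big)^2+\Big(y-\frac{5q_3+3z_4}8\Big)^2+\frac{13}8(q_3-z_4)^2 .$$
Substituting $z_3=(3q_3+5z_4)/8$ and expanding gives the identities
$$\begin{aligned}
384\,R_1&=F(q_1,q_2),\\
384\,R_2&=F(0,q_2)+53q_1q_2+\tfrac18q_1(465q_3+519z_4),\\
384\,R_3&=F(0,0)+\tfrac18q_1(465q_3+519z_4)+\tfrac12q_2(79q_3+201z_4).
\end{aligned}$$
All three are nonnegative.

Deleting a later entry preserves $q_1$ and $q_2$. It cannot decrease $z_3=\frac9{64}\sum_{j\ge0}(\frac58)^j(\tau_{4+j}-\tau_3)$. Since $Q$ is nondecreasing in $z$ on the nonnegative orthant, $R_m\ge0$ for $m\ge4$.

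Lemma 3 and (1) give $\Delta_{\rm del}\ge7b-\frac32$. With Section IV-B, this proves Theorem 2. ∎

## VII. Proof of Theorem 3(iii)

In the late-sampling scheme, the mean age at delivery is about $H_K-1$. We show that an update can be much quicker than $H_K$ only if few newer updates are delivered before or soon after it. We then bound how often that can happen.

### A. Partial Progress

For a finite set $A$ of updates and $i\notin A$, let $S$ be the set of users of $A\cup\{i\}$. Define the *deficiency*
$$D(i\mid A;t)=h\Big(W_i\ \Big|\ \sum_{j\in A}W_j+Y_S(t)\Big).$$
It is nonincreasing in $A$ and in $t$. It equals $1$ for $t\le g_i$ and $0$ for $t\ge d_i$.

The next lemma adapts the permutation bound of [8] to an arbitrary time interval.

**Lemma 6.** *Let $i_1,\dots,i_n$ be distinct updates. Let $S_j$ be the set of users of the first $j$ of them, and let $D_j(t)=D(i_j\mid\{i_1,\dots,i_{j-1}\};t)$. For slot boundaries $t\le t'$,*
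$$\sum_{j=1}^n\frac{D_j(t)-D_j(t')}{j}\le\sum_{j=1}^n\frac{D_j(t)-D_j(t')}{|S_j|}\le t'-t .$$

*Proof.* The first inequality holds because $|S_j|\le j$. For the second, put
$$Z_j=\sum_{l<j}W_{i_l}+Y_{S_j}(t),\qquad f_j=\frac{h(Y_{S_j}(t')\mid Z_j)}{|S_j|},\qquad f_{n+1}=0 .$$
The chain rule gives
$$D_j(t)-D_j(t')=|S_j|f_j-h\big(Y_{S_j}(t')\mid Z_j+W_{i_j}\big).$$
For $j<n$ we have $Z_j+W_{i_j}\subseteq Z_{j+1}$. By Lemma 1, the subtracted term is then at least $|S_j|f_{j+1}$, and this is trivial for $j=n$. The sum therefore telescopes to at most $f_1\le t'-t$. ∎

Let $\nu(s,t)$ count the updates generated at or after $s$ and delivered by $t$. Apply Lemma 6 on $[0,T]$, listing the delivered updates user by user in decreasing order of their number. Chebyshev's sum inequality then gives
$$\nu(0,T)\le KT/H_K. \tag{12}$$

### B. A Lower Bound on Each Delay

For an integer $m\ge1$, define $\eta\le H_m$ by
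$$\frac1\eta=\frac1{H_m}+\frac2m\sum_{j=1}^m\Big(\frac1{H_j}-\frac1{H_m}\Big). \tag{13}$$

**Lemma 7.** *Every delivered update $i$ satisfies*
$$d_i-g_i\ge\frac1\eta\int_0^\eta H_{(\nu(g_i,d_i+u)-m)^+}\,du .$$

*Proof.* Sort the updates counted by $\nu(g_i,d_i+\eta)$ by delivery time. Cut them into blocks of $m$, and discard any incomplete last block. If the last delivery in block $p$ occurs at time $t_p$, put $v_p=(t_p-d_i)^+\le\eta$.

Take any $j$ members of block $p$, in any order. Lemma 6 on $[d_i,d_i+v_p]$ gives
$$\sum_{l=1}^j\frac{D_l(d_i)}l\le v_p. \tag{14}$$
One of them therefore has deficiency at most $v_p/H_j$ at time $d_i$. This remains true when it is moved behind the other $j-1$. Filling positions from last to first, we can order the block so that its $j$-th member has deficiency at most $v_p/H_j$ given its predecessors.

Concatenate the ordered blocks, which can only lower the deficiencies. Let $D_{p,j}$ be the resulting deficiency at time $d_i$ of member $j$ of block $p$. Put
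$$\omega_{p,j}=\frac1{(p-1)m+j},\qquad\Omega_p=\sum_{j=1}^m\omega_{p,j}.$$
For $p\ge2$ we have $\omega_{p,j}\le2\Omega_p/m$, so (13) gives
$$\sum_j\omega_{p,j}D_{p,j}\le v_p\sum_j\frac{\omega_{p,j}}{H_j}\le\frac{v_p\Omega_p}\eta .$$
For $p=1$, the bound $\sum_j\omega_{1,j}D_{1,j}\le v_1\Omega_1/\eta$ follows from (14) and $\Omega_1=H_m\ge\eta$.

All these deficiencies equal $1$ at time $g_i$. Lemma 6 on $[g_i,d_i]$ therefore gives
$$d_i-g_i\ge\sum_p\Omega_p\Big(1-\frac{v_p}\eta\Big)=\frac1\eta\int_0^\eta\sum_{p:\,v_p\le u}\Omega_p\,du=\frac1\eta\int_0^\eta H_{m\lfloor\nu(g_i,d_i+u)/m\rfloor}\,du .$$
Since $m\lfloor\nu/m\rfloor\ge(\nu-m)^+$, the lemma follows. ∎

### C. Averaging

Write $H=H_K$ and take $m=\lceil K/H^2\rceil$. In the sum in (13), the terms with $j\le\sqrt m$ contribute at most $\sqrt m$. The others contribute $O(m/\ln^2m)$, because $\sum_{j\le m}(H_m-H_j)\le m$. Hence, as $K\to\infty$,
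$$\eta=H_m-O(1)=H-O(\ln H). \tag{15}$$

Define
$$\phi(n)=\big(H-H_{(n-m)^+}\big)^+,\qquad\xi_i=\frac1\eta\int_0^\eta\phi\big(\nu(g_i,d_i+u)\big)\,du .$$
Lemma 7 gives $d_i-g_i\ge H-\xi_i$. The function $\phi$ is nonincreasing. Since $H-H_n\le\ln(K/n)$ for $1\le n\le K$,
$$\sum_{n\ge1}\phi(n)\le mH+K,\qquad\sum_{n\ge1}\phi(n)^2\le mH^2+2K. \tag{16}$$

If $i$ is the $n$-th newest update delivered by time $t$, then $\nu(g_i,t)\ge n$. For $p\in\{1,2\}$, Jensen's inequality thus gives
$$\sum_{i:\,d_i\le T}\xi_i^p\le\frac1\eta\int_0^{T+\eta}\sum_{i:\,d_i\le t}\phi\big(\nu(g_i,t)\big)^p\,dt\le\frac{T+\eta}\eta\sum_{n\ge1}\phi(n)^p. \tag{17}$$

Between its first delivery and $T$, each user's age curve consists of linear pieces. Each piece starts at the delivery of a distinct update $i$, at height $d_i-g_i$, and has some length $P_i$. The lengths over all users sum to $KT-O(1)$, and each piece has area at least
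$$P_i(H-\xi_i)+\tfrac12P_i^2\ge2HP_i-\tfrac12(H+\xi_i)^2 .$$
Sum over the pieces and apply (12), (16) and (17) to obtain
$$\liminf_{T\to\infty}\frac{I(T)}T\ge\frac32KH-\frac H\eta(K+mH)-\frac{2K+mH^2}{2\eta}.$$
By (15) and the choice of $m$, the right side is $K\big(\frac32H-1-O(\ln H/H)\big)$. Now (1) proves Theorem 3(iii). ∎

## VIII. Conclusions and Discussions

For linear precoding with $M\ge KN$ and $K!\mid b$, three is the smallest number of users for which stale CSI reduces the summed AoI. With two users, the waiting needed to exploit overheard equations cancels the gain in throughput. With three, a chain of pairwise exchanges is optimal. With many, the reordered scheme of Maddah-Ali and Tse is optimal up to $o(1)\cdot b$ slots per user.

We have not determined the exact optimum for fixed $K\ge4$, or for three users with $N<M<3N$. Nonlinear codes, noise and unequal user weights are also outside our results. Since the late-sampling scheme needs very long updates, it would be useful to know how much of its gain survives for short ones.

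## Appendix

### Converse of Theorem 3(i)

Condition on the seed. Without CSIT, the precoders are then fixed. The numbers $\dim Y_k(t)$ and $\dim(Y_k(t)+W_i)$ are ranks of matrices whose entries are polynomials in the channel of user $k$. The polynomials are the same for every $k$, so almost surely these ranks do not depend on $k$.

User 1 can therefore decode every update when it is delivered. Counting its received dimensions gives, for slot boundaries $s\le t$,
$$\nu(s,t)\le t-s. \tag{18}$$

Fix $k\in[K]$, and break ties in generation order and delivery order by a fixed rule. Call a delivery *leading* if its update is among the $k$ newest delivered so far. Let $t_1\le t_2\le\cdots$ be the times of the leading deliveries. For $m\ge k$, let $G_m$ be the generation time of the $k$-th newest delivered update just after the $m$-th leading delivery.

Those $k$ updates and all later leading ones were generated at or after $G_m$. By (18), we have $t_{m'}-G_m\ge k+m'-m$ for all $m'\ge m$. The numbers
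$$e_m=\inf_{m'\ge m}(t_{m'}-m'+m)$$
therefore satisfy $G_m+k\le e_m\le t_m$ and $e_{m+1}\ge e_m+1$.

For $t\in[t_m,t_{m+1})$, it follows that
$$a_{(k)}(t)\ge t-G_m\ge k+\big(t-\max\{e_j:e_j\le t\}\big).$$
The term in parentheses is a unit-slope sawtooth whose teeth have length at least $1$. Its lower time average is at least $\frac12$. Summing over $k$ gives
$$\liminf_{T\to\infty}\frac{I(T)}T\ge\sum_{k=1}^K\Big(k+\frac12\Big)=\frac{K(K+2)}2,$$
and (1) completes the proof. ∎
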